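# Counting Attempts Instead of Time: A Short Proof of the Starvation–Recovery Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing wrong answers can make a learner stop attempting problems before it has learned to solve them. Chen and Li determine exactly when this happens in an attempt–solver flow, using a conserved quantity and a case analysis of its level curves. We give a shorter proof of their full theorem. When training is measured by cumulative attempts, both coordinates of the flow have closed forms in terms of the moment generating function of the initial reward. Starvation or recovery is then decided by comparing the minimum of that function with one constant. The comparison includes the critical boundary and binary rewards, and it gives finite total exposure in the same step. The argument also extends to any finite set of rewards with a positive maximum.

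## 1 Introduction

A language model that is penalized for wrong answers can avoid the penalty by not answering. It improves, however, only on the problems it attempts. Chen and Li [4] model this conflict by two differential equations, one for the attempt probability and one for the success probability. Their Theorem 1 gives an exact boundary, expressed through a Kullback–Leibler (KL) divergence, between learners whose attempts die out and learners that become perfect solvers.

Their proof [4, Appendix A.4.4] is the only one we know. It exhibits an invariant and studies its level curves. It then goes through strict starvation, the critical boundary, recovery from below break-even, recovery from above break-even, and zero penalty. Two further integrations show that a starving learner has finite exposure.

**Our approach is to measure training by the attempts made so far.** On this clock, dividing the success and failure probabilities by a power of the abstention probability turns them into pure exponentials. Adding the two exponentials solves the flow. It only remains to ask whether the clock stays bounded.

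This note contributes the following:

- **A short proof of the full dichotomy.** The proof consists of an explicit solution, one minimization, and one comparison. It uses no lemma of [4] and nothing beyond elementary calculus (Appendix A.1).
- **Consequences of the same formula.** We recover the limits and exposure identities of [4], find the decay rate on the critical boundary, and allow more than two reward levels.

The other theorem in the main text of [4] specializes conformal risk control [1]. We therefore take the dichotomy as that paper's main theorem. For completeness, Section 3.4 also covers the risk bound, by the standard rank argument.

## 2 Problem Formulation

**Attempts and solver quality.** A learner attempts a problem with probability $a$, and an attempt succeeds with probability $q$. Success pays $1$, failure pays $-\lambda$ with $\lambda\ge0$, and abstention pays $0$. The mean reward of an attempt is $\mu=(1+\lambda)q-\lambda$, which vanishes at the break-even value $q_c=\lambda/(1+\lambda)$. For a relative learning rate $\kappa>0$, the flow of [4] is

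$$
\dot a=a(1-a)\mu,\qquad \dot q=\kappa(1+\lambda)\,a\,q(1-q),\qquad (a_0,q_0)\in(0,1)^2. \tag{1}
$$

**Starvation and recovery.** A trajectory *recovers* if $(a,q)\to(1,1)$. It *starves* if $a\to0$, $q\to q_\infty\le q_c$, and both $\int_0^\infty a\,dt$ and $\int_0^\infty aq\,dt$ are finite. The boundary between these outcomes involves the Bernoulli KL divergence

$$
D_{\rm Ber}(x\Vert y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$

**The exposure clock.** Define

$$
s(t)=\kappa\int_0^t a(u)\,du,\qquad M(s)=q_0e^{s}+(1-q_0)e^{-\lambda s},\qquad b=(1-a_0)^\kappa. \tag{2}
$$

Thus $s$ is the scaled cumulative exposure, $M$ is the moment generating function of an attempt's reward at time zero, and $0<b<1$.

## 3 The Exposure Clock: Method and Theory

### 3.1 Solving the flow before classifying its trajectories

**Theorem 1** (Starvation–recovery dichotomy; Chen and Li [4]). *Let $\lambda\ge0$ and $\kappa>0$. The solution of (1) starves if*

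$$
q_0<q_c\quad\text{and}\quad D_{\rm Ber}(q_c\Vert q_0)\ge-\kappa\log(1-a_0), \tag{3}
$$

*and it recovers otherwise. In particular, it always recovers when $\lambda=0$.*

*Proof.* Appendix A.1 gives the whole argument in three steps.

The first step shows that

$$
a=1-\left(\frac{b}{M(s)}\right)^{1/\kappa},\qquad q=Q(s):=\frac{q_0e^s}{M(s)}. \tag{4}
$$

If $M$ stays above $b$ on $[0,\infty)$, attempts are bounded away from zero, so the clock runs to infinity and the learner recovers. If $M$ reaches $b$, the clock cannot pass that point, so total exposure is finite. Condition (3) is the inequality $\min_{s\ge0}M(s)\le b$ written out.

For example, take $\lambda=1$, $\kappa=1/2$ and $q_0=0.2$. Then $M(s)=0.2e^s+0.8e^{-s}$ has minimum $0.8$. Recovery requires $\sqrt{1-a_0}<0.8$, which is the threshold $a_0>0.36$ reported in [4].

### 3.2 Why is this proof simpler?

The invariant of [4] says which curve a trajectory lies on. Further arguments must establish how far the trajectory travels along it. Formula (4) uses the exposure itself as the parameter, so one bound on $s$ settles both the limit and the integrals. Table 1 lists the steps that this removes.

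| Task | Proof in [4] | Proof here |
|---|---|---|
| Describe the orbit | Exhibit and verify an entropy-type invariant | Add two exponentials |
| Find the starvation limit | Construct an implicit root, then exclude smaller limits by contradiction | A bounded increasing clock converges |
| Treat the critical boundary | Apply that argument again at equality | Included in $\min M\le b$ |
| Prove recovery | Show that $q$ crosses $q_c$ in finite time, then use monotonicity | One lower bound on $a$, valid at all times |
| Treat $q_0\ge q_c$ and $\lambda=0$ | Two further cases of the dynamics | $\min M=1>b$ |
| Prove finite exposure | Two further integrations | The bound on the clock |

**Table 1: The two proofs of Theorem 1, task by task.**

### 3.3 What else does the solution give?

The appendix of [4] refines the theorem with exact exposure identities and exponential decay away from the boundary. Formula (4) gives these refinements, together with the rate on the boundary.

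**Corollary 1** (Limits, exposure, and rates). *Assume (3), and let $s_\infty$ be the smallest positive solution of $M(s)=b$. Then*

$$
q_\infty=Q(s_\infty),\qquad \int_0^\infty a\,dt=\frac{s_\infty}{\kappa},\qquad \int_0^\infty aq\,dt=\frac{\lambda s_\infty+\log b}{\kappa(1+\lambda)}.
$$

*If the KL inequality in (3) is strict, then $q_\infty<q_c$ and $t^{-1}\log a(t)\to-(1+\lambda)(q_c-q_\infty)$. At equality, $q_\infty=q_c$ and $a(t)\sim2/(\kappa\lambda t^2)$.*

*Proof.* See Appendix A.2.

The method does not depend on an attempt having only two outcomes. Let it pay $r_i$ with probability $p_i$, for $i=1,\dots,m$, and consider

$$
\dot a=a(1-a)\mu,\qquad \dot p_i=\kappa a\,p_i(r_i-\mu),\qquad \mu=\sum_i p_ir_i. \tag{5}
$$

The rewards $(1,-\lambda)$ give (1). The rewards $(1-\rho,-\lambda-\rho)$ give the variant in [4] where abstention pays $\rho<1$. Additional levels can represent partial credit.

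**Proposition 1** (Finitely many reward levels). *In (5), suppose that $a_0\in(0,1)$, that $p(0)$ is a positive probability vector, and that $\max_i r_i>0$. Put $M(s)=\sum_i p_i(0)e^{r_is}$. If $\min_{s\ge0}M(s)\le b$, then $a\to0$, $\int_0^\infty a\,dt<\infty$, and $p$ converges to a law with nonpositive mean reward. Otherwise $a\to1$ and $\mu\to\max_i r_i$.*

*Proof.* See Appendix A.3.

### 3.4 Risk control by counting ranks

Let $n$ calibration problems and one test problem, indexed by $n+1$, be exchangeable. Apply one fixed random procedure independently to each, producing an outcome $Y_i$ and a score $S_i\in(-\infty,\infty]$. Write $Y_i=W$ for a wrong answer.

For $0<\alpha<1$, put $j=\lfloor(n+1)\alpha\rfloor$. If $j=0$, set $\widehat\tau=-\infty$. Otherwise let $\widehat\tau$ be the $j$th smallest score among wrong calibration answers, or $+\infty$ if there are fewer than $j$.

**Theorem 2** (Marginal risk bound; [4, Theorem 2]). *The pairs $(Y_i,S_i)$ are exchangeable, and*

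$$
P(Y_{n+1}=W,\ S_{n+1}<\widehat\tau)\le\frac{j}{n+1}\le\alpha.
$$

*Proof.* Appendix A.4 records the usual conformal rank argument [9], for which we claim no novelty.

## 4 Related Work

**Penalties and abstention.** The flow (1), its boundary, and its exposure identities are due to Chen and Li [4]. Che et al. [3] analyze abstention collapse for KL-anchored gradient learners and show how a low answer rate slows the learning of correctness. Bottman and Oblomkov [2] study a related race, using a fitted model in which success improves at a rate proportional to the share of attempts.

**Explicit solutions of selection equations.** Passing from frequencies to unnormalized weights and changing the time scale are standard tools for replicator equations [6]. The closest method is that of Karev [7], who solves selection systems through auxiliary variables and the moment generating function of the initial distribution. Using cumulative exposure as the independent variable goes back at least to the epidemic model of Kermack and McKendrick [8]. Our observation is that, in (1), the quantity $b(1-a)^{-\kappa}$ is exactly the total population size of such a selection system. Solving for the solver therefore also solves for the attempt probability.

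**The KL exponent.** The identity $\min_{s\ge0}M(s)=e^{-D_{\rm Ber}(q_c\Vert q_0)}$ for $q_0<q_c$ is the classical calculation behind Chernoff's bound [5]. We rederive it in Step 2. It explains why a KL divergence appears in the boundary.

## 5 Discussion and Limitations

**Relation to the original proof.** The proof in [4] is already elementary, and the two proofs necessarily describe the same orbits. Eliminating $s$ from (A.1) below returns the invariant of [4]. The gain is that no invariant has to be found and the separate limit arguments reduce to one comparison, which also works outside the plane.

**Scope of the model.** The cancellation in Step 1 requires the solver to learn at a rate exactly proportional to $a$. Our results concern the deterministic flows (1) and (5). They make no claim about stochastic training of a neural policy or about the experiments in [4].

## A Complete proofs

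### A.1 Proof of Theorem 1

**Step 1: solve the flow.** The logits of $a$ and $q$ have bounded derivatives, so the solution exists and stays in $(0,1)^2$ for all $t\ge0$. Since $\dot s=\kappa a$, equation (1) gives

$$
\frac{d}{dt}\log q=(1-\mu)\dot s,\qquad \frac{d}{dt}\log(1-q)=(-\lambda-\mu)\dot s,\qquad \frac{d}{dt}\,\kappa\log(1-a)=-\mu\dot s.
$$

Subtract the third equation from each of the first two and integrate:

$$
\frac{b\,q}{(1-a)^\kappa}=q_0e^s,\qquad \frac{b\,(1-q)}{(1-a)^\kappa}=(1-q_0)e^{-\lambda s}. \tag{A.1}
$$

Adding gives $b(1-a)^{-\kappa}=M(s)$, and (4) follows.

**Step 2: minimize $M$.** On $[0,\infty)$, the function $Q$ increases strictly from $q_0$ toward $1$, and $M'=(1+\lambda)(Q-q_c)M$. So $M$ is smallest at the first $s_*\ge0$ with $Q(s_*)\ge q_c$. If $q_0\ge q_c$, then $M(s_*)=M(0)=1>b$. If $q_0<q_c$, then $Q(s_*)=q_c$, and since $q_c=\lambda(1-q_c)$,

$$
D_{\rm Ber}(q_c\Vert q_0)=q_c\log\frac{e^{s_*}}{M(s_*)}+(1-q_c)\log\frac{e^{-\lambda s_*}}{M(s_*)}=-\log M(s_*).
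$$

Hence (3) holds exactly when $M(s_*)\le b$.

**Step 3: compare the minimum with $b$.** If $M(s_*)>b$, then (4) bounds $a$ below by a positive constant. Hence $s\to\infty$, and (4) gives $(a,q)\to(1,1)$.

If $M(s_*)\le b$, then $s(t)$ never equals $s_*$, because (4) would give $a(t)\le0$. So $s(t)$ increases to a limit $s_\infty\le s_*$, and

$$
\int_0^\infty aq\,dt\le\int_0^\infty a\,dt=\frac{s_\infty}{\kappa}<\infty.
$$

By (4), $q\to Q(s_\infty)\le Q(s_*)=q_c$, and $a$ converges. Its limit is $0$ because it is integrable. ∎

### A.2 Proof of Corollary 1

**Step 1: identify the limits.** Letting $t\to\infty$ in (4) shows that the limit $s_\infty\le s_*$ of the clock satisfies $M(s_\infty)=b$. Since $M$ decreases strictly on $[0,s_*]$, this is the smallest positive root. It equals $s_*$ exactly when the KL inequality is an equality. This proves the claims about $q_\infty$ and $\int a$.

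Integrating $\frac{d}{dt}\kappa\log(1-a)=\lambda\dot s-\kappa(1+\lambda)aq$ over $[0,\infty)$ gives

$$
-\log b=\lambda s_\infty-\kappa(1+\lambda)\int_0^\infty aq\,dt,
$$

which is the remaining identity.

**Step 2: compute the rates.** We have $\frac{d}{dt}\log\frac{a}{1-a}=\mu\to(1+\lambda)(q_\infty-q_c)$ and $\log(1-a)\to0$. This gives the exponential rate.

At equality, put $v=s_*-s$, so that $v\downarrow0$. At $s_*$, the function $\log M$ has first derivative $0$ and second derivative $(1+\lambda)^2q_c(1-q_c)=\lambda>0$. By (4) and Taylor's formula,

$$
\kappa a\sim-\kappa\log(1-a)=\log\frac{M(s)}{M(s_*)}\sim\frac{\lambda v^2}{2}.
$$

Thus $\frac{d}{dt}(1/v)=\kappa a/v^2\to\lambda/2$. It follows that $v\sim2/(\lambda t)$ and $a\sim2/(\kappa\lambda t^2)$. ∎

### A.3 Proof of Proposition 1

The flow preserves $\sum_i p_i=1$. The logit of $a$ and each $\log p_i$ have bounded derivatives, so the solution stays interior for all $t\ge0$. The subtraction in Step 1 of Appendix A.1 gives $b\,p_i(1-a)^{-\kappa}=p_i(0)e^{r_is}$. Summing over $i$ yields

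$$
a=1-\left(\frac b{M(s)}\right)^{1/\kappa},\qquad p_i=\frac{p_i(0)e^{r_is}}{M(s)},\qquad \mu=\frac{M'(s)}{M(s)}.
$$

The convex function $M$ tends to infinity, so it has a minimizer $s_*$ on $[0,\infty)$.

If $M(s_*)>b$, then $a$ is bounded away from zero. Hence $s\to\infty$, $a\to1$, and $\mu\to\max_i r_i$.

If $M(s_*)\le b<1$, then $s_*>0$ and $M'(s_*)=0$. Since $a>0$, the clock never reaches $s_*$ and increases to some $s_\infty\le s_*$. Hence $p$ and $a$ converge, and $a$ is integrable, so $a\to0$. Convexity gives $M'(s_\infty)\le0$, so the limiting mean reward is nonpositive. ∎

### A.4 Proof of Theorem 2

Applying the same procedure independently to every problem commutes with permuting the problems, so the pairs are exchangeable. Define

$$
I=\bigl\{i\le n+1:\ Y_i=W,\ \#\{k\le n+1:\ Y_k=W,\ S_k\le S_i\}\le j\bigr\}.
$$

If $I$ is nonempty, the count for its highest-scoring member includes every member of $I$. Thus $|I|\le j$, with or without ties.

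If the test answer is wrong and $S_{n+1}<\widehat\tau$, then $j\ge1$ and at most $j-1$ wrong calibration answers have score at most $S_{n+1}$. Hence $n+1\in I$. By exchangeability, $P(n+1\in I)=\mathbb E|I|/(n+1)\le j/(n+1)\le\alpha$. ∎
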